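# Instance-Optimal Sphericity Tests and the Price of Adaptation in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sphericity tests combine a sum-type and a max-type statistic to cover both dense and sparse alternatives. We ask how close one test can come to the best test for each individual alternative. For every shape matrix we define an explicit signal strength at each computational budget, and we bound the required sample size from both sides in terms of it. Three conclusions follow, all up to logarithmic factors. First, a max–sum combination can need $\sqrt p$ times too many observations. Second, adding row-wise and diagonal sums removes this loss. The resulting spatial-sign test has level $\alpha$ in finite samples under every elliptical law, and at every shape matrix it matches all label-invariant polynomial statistics of polylogarithmic degree. Third, such adaptation is impossible if computation is unlimited. On a fixed spectral neighborhood of the identity we determine the sample complexity of every alternative, with no relation between $n$ and $p$, and show that the price of not knowing the alternative is $p^{1/3}$.

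## 1 Introduction

Whether a covariance matrix is proportional to the identity is among the first questions asked of multivariate data, because principal components and factor models have nothing to find if it is. In fixed dimension the problem is well understood; see John (1971) for normal data and Hallin and Paindaveine (2006) for elliptical data.

For growing dimension, Ledoit and Wolf (2002), Chen, Zhang and Zhong (2010) and Wang and Yao (2013) developed versions of John's test, and Zou et al. (2014) gave a spatial-sign version. These are sum-type tests. Their optimality against dense alternatives is studied by Cai and Ma (2013) and Hansen, Ploberger and Tong (2026). Feng (2026) surveys the elliptical theory.

Sum-type tests lose power when few entries of the matrix are affected. Zhao, Yang, Feng and Wang (2024) therefore introduced max-type sphericity tests and joined them to sum-type tests by a Cauchy combination. Their aim was one procedure that does well whatever the alternative is. This leaves a basic question open. Is there a test that, at every alternative, needs about as few observations as a test designed for that alternative? If there is, are the sum and the maximum its right ingredients?

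A test that knows which variables are affected, and with which signs, is too strong a competitor. We compare with tests that know the whole shape matrix up to the order and signs of the variables. The answer then depends on computation.

- Among low-degree polynomial statistics, the usual proxy for efficient tests, adaptation is free. One test is optimal at every shape matrix (Theorems 2.1 and 2.2). It needs a row statistic that max–sum combinations lack.
- Running time $p^{O(D)}$ gives an explicit gain (Theorem 2.3). At $D=p$ the resulting sample size cannot be improved by any test (Theorem 2.4).
- At budget $D$, not knowing the alternative costs a factor $\min(\sqrt D,p^{1/3})$ (Theorem 2.5). In nonparametric signal detection, by contrast, adaptation costs only an iterated logarithm (Spokoiny, 1996).

Earlier lower bounds for covariance testing concern particular families. Examples are sparse spikes (Berthet and Rigollet, 2013; Ding et al., 2024) and sparse matrices (Cai and Wu, 2020).

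The closest general results concern planted graphs with independent noise on the edges. Yu, Zadik and Zhang (2024) show that star counts are optimal among constant-degree polynomials in dense random graphs. Elimelech and Huleihel (2025) show that the edge count, the maximum degree and the maximum subgraph density determine the thresholds in the dense regime. Choi, Patil and Rinaldo (2026) treat several families of graphs in Gaussian noise. Our sum, row and block statistics are analogues of those three graph parameters. Here, however, the weights are arbitrary and signed, the test may not know them, and the noise is Wishart. When $p\gg n$, the last point requires control of the determinant of a randomly permuted matrix, which we obtain from the paving theorem of Marcus, Spielman and Srivastava (2015) and a martingale argument.

Our moment bounds follow the pattern of Latała (1999) and Giné, Latała and Zinn (2000). See Zou et al. (2026) for decoupling of double-indexed permutation statistics. The low-degree method is described by Hopkins (2018) and Kunisky, Wein and Bandeira (2022), and was applied to spiked Wishart models by Bandeira, Kunisky and Wein (2020). Screening rows for hub variables is also an established idea (Hero and Rajaratnam, 2012).

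Section 2 gives the procedures and the theorems. Section 3 contains examples and Section 4 concludes. All proofs are in the Appendix.

## 2 Test Procedures

Let $X_1,\dots,X_n$ be independent copies of $\theta+R\Lambda^{1/2}U$. Here $U$ is uniform on the unit sphere of $\mathbb R^p$, $R>0$ is independent of $U$, and the shape matrix $\Lambda$ is positive definite with trace $p$. The location $\theta$ and the law of $R$ are unknown, and no moments are assumed. With $\Psi=\Lambda-I_p$, we test
$$H_0:\Psi=0\quad\text{versus}\quad H_1:\Psi\ne0 .$$
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Throughout, $p$ exceeds an absolute constant. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend at most on $\alpha$ and $\beta$.

A *relabeling* is a signed permutation matrix $\Pi$. A test is *invariant* if it is unchanged when every $X_i$ is replaced by $\Pi X_i$. The six tests compared by Zhao et al. (2024) are invariant. Our lower bounds use only normal data, so they apply both to the elliptical model and to the independent component model. Put
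$$P_0=N(0,I_p)^{\otimes n},\qquad \bar P_\Lambda=E_\Pi\,N(0,\Pi\Lambda\Pi^\top)^{\otimes n},$$
with $\Pi$ uniform. An invariant test has the same power under $N(0,\Lambda)^{\otimes n}$ as under $\bar P_\Lambda$.

For a symmetric matrix $M$ and an integer $D\ge1$, define
$$
\rho_D(M)=\max\left\{\frac{\|M\|_F^2}{p},\ \frac{\sum_jM_{jj}^2}{\sqrt p},\ \max_{|A|=|B|\le D}\frac{\|M_{AB}\|_F^2}{|A|},\ \max_{|A|\le D}\frac{\|(M^2)_{AA}\|_F}{\sqrt{p|A|}}\right\},\tag{1}
$$
where $A,B$ are nonempty sets of variables. We write $\rho_D=\rho_D(\Psi)$. It satisfies $\rho_1\le\rho_D\le\min(D,\sqrt p)\rho_1$.

### 2.1 A sum–row–max test procedure

Let $\mathcal F$ be the following family of sets of matrix positions: each single position, each row, the diagonal, and the whole matrix. Writing $M_F$ for the vector of entries of $M$ in $F$, we have
$$\rho_1(M)=\max_{F\in\mathcal F}\|M_F\|^2/\sqrt{|F|}.$$

Let $m=\lfloor n/4\rfloor$, and for $i\le 2m$ form the scaled spatial signs
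$$Y_i=\sqrt p\,\frac{X_{2i}-X_{2i-1}}{\|X_{2i}-X_{2i-1}\|}.$$
Their law depends only on $\Lambda$. Define
$$\hat\Gamma_1=\frac1m\sum_{i\le m}Y_iY_i^\top-I_p,\qquad\hat\Gamma_2=\frac1m\sum_{i>m}Y_iY_i^\top-I_p .$$
The sum–row–max statistic (SRM for short) is
$$T_{SRM}=\max_{F\in\mathcal F}T_F,\qquad T_F=\frac{\langle(\hat\Gamma_1)_F,(\hat\Gamma_2)_F\rangle}{\sqrt{|F|}} .$$
It is invariant and takes $O(np^2)$ operations. Its null law depends only on $(n,p)$ and can be simulated. We reject when it exceeds the upper $\alpha$ quantile of that law.

**Theorem 2.1.** *The SRM test has level $\alpha$ for every $n\ge4$, every $\theta$ and every law of $R$. For every $\Lambda$, its power is at least $1-\beta$ whenever*
$$n\ge C(1+1/\rho_1)\log p .$$

The next theorem shows that low-degree statistics cannot do much better at any alternative, even if they are designed for it.

**Theorem 2.2.** *Let $\Lambda$, $n$ and $D$ be arbitrary, and suppose that $x=(n+D)\rho_D\log p\le c$. Then every polynomial $f$ of degree at most $2D$ in the entries of $X_1,\dots,X_n$ satisfies*
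$$|E_{\bar P_\Lambda}f-E_{P_0}f|\le Cx\sqrt{\operatorname{Var}_{P_0}f}.$$

Suppose that, with $n$ observations from $N(0,\Lambda)$, some nonconstant invariant polynomial of degree at most $2D$ has its mean shifted by one null standard deviation. Then $1/\rho_1\le D/\rho_D\lesssim D(n+D)\log p$. Hence SRM detects $\Lambda$ with
$$CD(n+D)\log^2p$$
observations. It does so under every radial law and without knowing $\Lambda$. For polylogarithmic $D$, this exceeds $n$ by only a polylogarithmic factor.

### 2.2 Scan-type test procedures

A test that knows $\Lambda$ up to relabeling can search for a block of variables on which the last two terms of (1) are large.

**Theorem 2.3.** *Let $\|\Psi\|_{op}\le1$ and $D\ge1$. There is an invariant level-$\alpha$ test, depending on $\Lambda$ and $D$ and using $O(np^2)+p^{O(D)}$ operations, whose power is at least $1-\beta$ under every radial law whenever*
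$$n\ge C(1+1/\rho_D)\log p .$$

For $D\le n$, the sample sizes in Theorems 2.2 and 2.3 agree up to a factor of order $\log^2p$. For $D=p$, there is a matching lower bound that holds for all tests.

**Theorem 2.4.** *Let $n$ be arbitrary.*

*(i) If $\|\Psi\|_{op}\le1/600$ and $x=n\rho_p\log^4p\le c$, then $\chi^2(\bar P_\Lambda\|P_0)\le Cx$.*

*(ii) If $\|\Psi\|_F^2\le1/2$ and $x=n\rho_p\log p\le c$, then $\chi^2(\bar P_\Lambda\|P_0)\le Cx$.*

When $n\ge p$, the condition $n\rho_p\log p\le c$ already implies $\|\Psi\|_F^2\le1/2$. In that regime part (ii) therefore applies to every $\Lambda$. Part (i) allows $\|\Psi\|_F^2$ to be of order $p$, and is the statement needed when $p\gg n$.

Let $N(\Lambda)$ be the smallest $n$ at which some invariant level-$\alpha$ test has power $1-\beta$ under $N(0,\Lambda)$. Power exceeds size by at most $\frac12\sqrt{\chi^2}$. So every $\Lambda$ with $0<\|\Psi\|_{op}\le1/600$ satisfies
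$$
\frac{c\,(1+1/\rho_p)}{\log^4p}\le N(\Lambda)\le C(1+1/\rho_p)\log p.\tag{2}
$$

### 2.3 Adaptive test procedures

The scans in Theorem 2.3 use the entries of $\Lambda$. When these are unknown, we scan sums of squares instead. Put $K=\min(D,\lfloor p^{2/3}\rfloor)$ and $q_k=\lceil 2k\log p+\log(2^{k+1}/\alpha)\rceil$. The adaptive scan test (AS for short) rejects if SRM rejects at level $\alpha/2$, or if
$$
\langle(\hat\Gamma_1)_{AB},(\hat\Gamma_2)_{AB}\rangle>C_0\left(\frac{q_k^{3/2}}m+\frac{q_k^2}{m^2}\right)\tag{3}
$$
for some $A,B$ with $|A|=|B|=k\le K$. Here $C_0$ is a large absolute constant.

**Theorem 2.5.** *(i) The AS test has level $\alpha$. If $\|\Psi\|_{op}\le1$, its power is at least $1-\beta$ under every radial law whenever*
$$n\ge C\,(1+\sqrt K/\rho_D)\log^{3/2}p .$$

*(ii) Let $D\ge2$ and $n\ge K^{3/2}$. For every level-$\alpha$ test, whatever its running time, there is a $\Lambda$ with*
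$$\|\Psi\|_F\le1/600\quad\text{and}\quad n\rho_D\ge c\sqrt K$$
*such that the power of the test under $N(0,\Lambda)$ is less than $1-\beta$.*

For a sequence $\varphi=(\varphi_n)$ of level-$\alpha$ tests, let $N_\varphi(\Lambda)$ be the smallest sample size from which onwards the power under $N(0,\Lambda)$ is at least $1-\beta$. Theorem 2.5 with $D=p$, together with (2), gives
$$
\frac{c\,p^{1/3}}{\log p}\le\inf_\varphi\ \sup_{0<\|\Psi\|_{op}\le1/600}\frac{N_\varphi(\Lambda)}{N(\Lambda)}\le C\,p^{1/3}\log^{11/2}p.\tag{4}
$$
Thus no test is nearly optimal at all alternatives, and AS comes as close as any test can.

## 3 Examples

Table 1 evaluates (1) for four alternatives. All unspecified entries of $\Psi$ are zero.

**Table 1.** Signal strength at budget $D$, up to constant factors.

| Alternative | $\rho_D/\delta^2$ |
|---|---|
| (I) $s\ge2$ variables with common correlation $\delta$ | $\max\{s^2/p,\ \min(D,s)\}$ |
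| (II) one variable has correlation $\delta$ with $s$ others | $\max\{1,\ s/\sqrt p\}$ |
| (III) $h$ variables each have correlation $\delta$ with the same $s\ge h$ others | $\max\{hs/p,\ a,\ s\sqrt{a/p}\}$, where $a=\min(D,h)$ |
| (IV) $s$ variances equal $1\pm\delta$, half with each sign | $\max\{1,\ s/\sqrt p\}$ |

Alternative (I) is the design simulated by Zhao et al. (2024). At $D=1$ the sum and the maximum determine its signal strength, which accounts for the good performance they report. For general $D$, it recovers up to logarithms the time–sample tradeoff for sparse principal components (Ding et al., 2024). At $s\asymp\sqrt p$, it shows that the gap $\rho_p/\rho_1\asymp\sqrt p$ occurs.

Under (II) with $s=p-1$, the sum and maximum terms of (1) are both of order $\delta^2$, while the row term is of order $\sqrt p\,\delta^2$. To see the effect on actual tests, take normal data with $n=p$ and $\delta=p^{-5/8}$.

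- The power of SRM tends to one, because $n\rho_1\asymp p^{1/4}$.
- Every orthogonally invariant level-$\alpha$ test has power at most $\alpha+o(1)$. Indeed, $\Psi$ can be rotated to $b(uv^\top+vu^\top)$, where $b^2\asymp p^{-1/4}$ and $u,v$ are orthonormal with entries $O(p^{-1/2})$. This matrix has $\rho_p\lesssim b^2/p$, so Theorem 2.4(ii) applies. This covers John's test and the sign test of Zou et al. (2014).
- The max-type test NM of Zhao et al. (2024) also has power at most $\alpha+o(1)$. The variables other than the hub are exactly spherical. The $O(p)$ terms that involve the hub or a variance have standardized means $o(1)$. By standard moderate deviation bounds they stay below $3\log p$ with probability tending to one, while the critical value is $(4+o(1))\log p$.

A Cauchy combination of two tests rejects only if one of the two $p$-values is at most $\alpha$. A combination of the last two kinds of test therefore has power at most $2\alpha+o(1)$ here.

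## 4 Conclusion

The usefulness of adaptive sphericity testing depends on which competitors are allowed. Against low-degree statistics, sums over the whole matrix, the rows, the diagonal and single entries suffice for every shape matrix. Against unrestricted tests, a loss of $p^{1/3}$ is unavoidable and attainable.

The results have three limitations. First, they ignore constants and logarithmic factors, so they do not rank procedures at moderate sample sizes, and we report no simulations. Second, Theorem 2.2 is a statement about polynomials, and is only evidence about general efficient algorithms. Third, the lower bound for unrestricted tests with $p\gg n$ needs a spectral condition. Some condition is necessary: as the smallest eigenvalue of $\Lambda$ tends to zero, the signs concentrate near one of finitely many hyperplanes, and a bounded sample suffices. We have not determined $N(\Lambda)$ for large spectral deviations when $p\gg n$.

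## 5 Appendix

### 5.1 Preliminary lemmas

We write $\|\xi\|_q=(E|\xi|^q)^{1/q}$, $\|\cdot\|_{S_4}$ for the Schatten 4-norm, and $P_A$ for the coordinate projection onto $A$.

Since $\|(M^2)_{AA}\|_F=\|MP_A\|_{S_4}^2$, the function $\sqrt{\rho_k}$ is a norm on symmetric matrices. It is invariant under relabelings and is at most $\|\cdot\|_F$. For $|A|,|B|\le k$,
$$
\|P_AMP_B\|_F^2\le k\rho_k(M),\qquad\|MP_A\|_{S_4}^2\le\sqrt{pk}\,\rho_k(M).\tag{5}
$$
For $|A|=|B|=k$, using $\|(M^2)_{AA}\|_F\le\operatorname{tr}(M^2)_{AA}$,
$$
\frac{\|M_{AB}\|_F^2}{k}\le\min\Big(k,\frac pk\Big)\rho_1(M),\qquad\frac{\|(M^2)_{AA}\|_F}{\sqrt{pk}}\le\min\Big(k,\frac pk\Big)^{1/2}\rho_1(M).\tag{6}
$$

We use two elementary facts repeatedly. If $J$ variables each have $L^q$ norm at most $t$, then their largest absolute value has $L^q$ norm at most $J^{1/q}t$, and exceeds $et$ with probability at most $Je^{-q}$. If $\|\xi\|_k\le kt$ for all $k\ge1$ and $et\le1/2$, then $Ee^{|\xi|}\le1+2et$.

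**Spatial signs.** The difference of two observations is $\Lambda^{1/2}$ times a nonzero spherical vector. Hence each $Y_i$ has the law of
$$Y=\sqrt{p/Q}\,\Lambda^{1/2}Z,\qquad Z\sim N(0,I_p),\quad Q=Z^\top\Lambda Z .$$
Put $\Gamma=EYY^\top-I_p$.

**Lemma 1.** *(a) We have $\|\Gamma\|_F\ge\|\Psi\|_F/3$. If $\tilde Y$ is an independent copy of $Y$, then $E(Y^\top\tilde Y)^4\lesssim\|\Lambda\|_F^4$.*

*(b) Suppose $\|\Psi\|_F^2\le p$. Then $\|\Gamma-\Psi\|_F\lesssim\|\Psi\|_F/\sqrt p$, and $\rho_k(\Psi)\lesssim\rho_k(\Gamma)$ for all $k$. Moreover, $\operatorname{Var}(Y^\top WY)\lesssim\operatorname{Var}(X^\top WX)$ for every matrix $W$, where $X\sim N(0,\Lambda)$.*

*Proof.* Let $\lambda_i$ be the eigenvalues of $\Lambda$, and $\gamma_i$ the corresponding eigenvalues of $\Gamma$. From $1/Q=\int_0^\infty e^{-tQ}dt$ we get, for $i\neq j$,
$$\gamma_i-\gamma_j=p(\lambda_i-\lambda_j)\int_0^\infty\frac{\prod_l(1+2t\lambda_l)^{-1/2}}{(1+2t\lambda_i)(1+2t\lambda_j)}\,dt .$$
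The integrand is at least $e^{-3pt}$, so $|\gamma_i-\gamma_j|\ge|\lambda_i-\lambda_j|/3$. Both $\Gamma$ and $\Psi$ have trace zero, and the first claim follows.

If $\|\Lambda\|_{op}\le p/100$, concavity of the logarithm gives $Ee^{-tQ/p}\le(1+t/50)^{-50}$. Hence $\|p/Q\|_4\lesssim1$. The second claim then follows from the Cauchy–Schwarz inequality and $\|Z^\top\Lambda\tilde Z\|_8\lesssim\|\Lambda\|_F$. If $\|\Lambda\|_{op}>p/100$, it follows from $|Y^\top\tilde Y|\le p$.

For (b), note that $\|\Lambda\|_{op}\le1+\sqrt p\le p/100$. We may take $W$ symmetric. Put $H=\Lambda^{1/2}W\Lambda^{1/2}$ and $H^\circ=H-(\operatorname{tr}H/p)\Lambda$. Then $\operatorname{tr}H^\circ=0$, $\|H^\circ\|_F\le3\|H\|_F$, and
$$Y^\top WY-\operatorname{tr}H=pZ^\top H^\circ Z/Q .$$
Since $\|Z^\top H^\circ Z\|_4\lesssim\|H\|_F$, this proves the variance bound. Also $E(Z^\top H^\circ Z/\|Z\|^2)=0$, so by Hölder's inequality
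$$|\langle W,\Gamma-\Psi\rangle|=p\left|E\frac{(Z^\top H^\circ Z)(Z^\top\Psi Z)}{Q\|Z\|^2}\right|\lesssim\frac{\|\Lambda\|_{op}\|W\|_F\|\Psi\|_F}{p}.$$
This bounds $\|\Gamma-\Psi\|_F$. Finally, by (a), $\sqrt{\rho_k(\Psi)}\le\sqrt{\rho_k(\Gamma)}+C\|\Gamma\|_F/\sqrt p\lesssim\sqrt{\rho_k(\Gamma)}$. □

**Null moments.** Under $H_0$, multiplying the $Y_i/\sqrt p$ by independent $\chi_p$ variables produces standard normal vectors. Given the $Y_i$, their outer products have expectation $Y_iY_i^\top$. Every statistic that we maximize over is linear or bilinear in $(\hat\Gamma_1,\hat\Gamma_2)$. By Jensen's inequality, it suffices to bound its null moments when
$$\hat\Gamma_j=\mathbf Z_j^\top\mathbf Z_j/m-I_p,$$
with independent standard normal $m\times p$ matrices $\mathbf Z_1,\mathbf Z_2$. We do so without further comment.

We use the following standard bounds (Vershynin, 2018, Chapters 4 and 6), valid for $q\ge2$ and any set $S$ of variables:
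$$
\|\langle W,\hat\Gamma_j\rangle\|_q\lesssim\sqrt{q/m}\,\|W\|_F+(q/m)\|W\|_{op},\tag{7}
$$
$$
\big\|\,\|\mathbf Z_jP_S\|_{op}\big\|_q\lesssim\sqrt{m+|S|+q},\qquad\big\|\,\|(\hat\Gamma_j)_{SS}\|_{op}\big\|_q\lesssim\sqrt{\frac{|S|+q}m}+\frac{|S|+q}m.\tag{8}
$$

**Random relabelings.** Let $\mathcal M_k$ be the set of $p\times p$ matrices with entries in $\{0,\pm1\}$ that have at most $k$ nonzero entries, at most one in each row and each column. Put
$$\mathfrak m_k(M)=\max_{\nu\in\mathcal M_k}|\langle\nu,M\rangle| .$$
Let $V,V'$ be sets of variables of equal size $s\ge p/5$. A *random signed bijection* is the matrix $\sum_{j\in V}\varepsilon_je_je_{\pi(j)}^\top$, where $\pi:V\to V'$ is a uniform bijection and the $\varepsilon_j$ are independent random signs.

**Lemma 2.** *Let $q\ge2$ be an integer.*

*(a) If $w_{jl}\in[0,1]$ and $\sum_{j,l}w_{jl}\le qs$, then $\|\sum_jw_{j\pi(j)}\|_q\lesssim q$.*

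*(b) For vectors $h_{jl}$ in a Euclidean space, indexed by $V\times V'$,*
$$\Big\|\,\big\|\textstyle\sum_j\varepsilon_jh_{j\pi(j)}\big\|\,\Big\|_q\lesssim\sqrt{q/p}\,\Big(\sum_{j,l}\|h_{jl}\|^2\Big)^{1/2}+\max_{\nu\in\mathcal M_q}\Big\|\sum_{j,l}\nu_{jl}h_{jl}\Big\| .$$

*Proof.* Put $W=\sum_jw_{j\pi(j)}$. We have $2^w\le1+w$ on $[0,1]$, and $s(s-1)\cdots(s-r+1)\ge(s/e)^r$ for $r\le s$. Therefore
$$E2^W\le E\prod_j(1+w_{j\pi(j)})\le\sum_{r\ge0}\frac{(qs)^r}{r!\,(s/e)^r}=e^{eq},$$
which proves (a).

For (b), set $\eta^2=\sum\|h_{jl}\|^2/(qs)$ and $w_{jl}=\min(1,\|h_{jl}\|^2/\eta^2)$. At most $W$ terms of the sum have norm above $\eta$. They split into at most $1+W/q$ groups, each given by a member of $\mathcal M_q$. Given $\pi$, the sum of the other terms has $L^q$ norm $\lesssim\eta\sqrt{qW}$ by the Khintchine–Kahane inequality. Now apply (a). □

**Lemma 3.** *Let $\Psi$ be symmetric, let $\Pi_2$ be a random signed bijection, and put $M=\Psi\Pi_2\Psi$. For $k\ge2$,*
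$$\big\|\,\|M\|_F\big\|_k\lesssim\sqrt{pk}\,\rho_k,\qquad\|\mathfrak m_k(M)\|_k\lesssim k\rho_k\log p .$$

*Proof.* Let $\nu,\nu'\in\mathcal M_k$. Hölder's inequality for Schatten norms, the Cauchy–Schwarz inequality and (5) give
$$
\|\Psi\nu\Psi\|_F\le\sqrt{pk}\,\rho_k,\qquad|\langle\nu,\Psi\nu'\Psi\rangle|\le k\rho_k.\tag{9}
$$
The first claim is Lemma 2(b) with $h_{jl}=\Psi e_je_l^\top\Psi$, because $\sum\|h_{jl}\|^2\le\|\Psi\|_F^4\le p^2\rho_k^2$.

For the second claim, let $q=k\lceil\log p\rceil$ and fix $\nu\in\mathcal M_k$. Every member of $\mathcal M_q$ is a sum of $\lceil\log p\rceil$ members of $\mathcal M_k$. So Lemma 2(b) and (9) give
$$\|\langle\nu,M\rangle\|_q=\|\langle\Psi\nu\Psi,\Pi_2\rangle\|_q\lesssim\sqrt{q/p}\,\sqrt{pk}\,\rho_k+q\rho_k\lesssim q\rho_k .$$
Finally, $|\mathcal M_k|^{1/q}\le(2p^2+1)^{k/q}\lesssim1$. □

We also need the combinatorial Bernstein inequality (Bercu, Delyon and Rio, 2015, Theorem 4.3). In moment form, it states that for a real $p\times p$ array $d$ and a uniform permutation $\pi$,
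$$
\Big\|\sum_jd_{j\pi(j)}-\frac1p\sum_{j,l}d_{jl}\Big\|_k\lesssim\sqrt{k/p}\,\|d\|_F+k\max_{j,l}|d_{jl}|.\tag{10}
$$

**Lemma 4.** *If $\Psi$ is symmetric with trace zero and $\Pi$ is a uniform relabeling, then for all $k\ge1$*
$$\|\langle\Psi,\Pi\Psi\Pi^\top\rangle\|_k\lesssim k\rho_k\log p .$$

*Proof.* Since $\rho_2\le2\rho_1$, we may assume $k\ge2$. The variable equals $\sum_{j,l}\varepsilon_j\varepsilon_l\Psi_{jl}\Psi_{\pi(j)\pi(l)}$. By (10), the terms with $j=l$ contribute $O(k\rho_1)$.

The sum of the other terms is a constant, at most 4, times the average of $\sum_{j\in S,\,l\notin S}$ over all sets $S$ of size $\lfloor p/2\rfloor$. Fix $S$ and condition on $\pi(S)$. This partial sum is then $\langle\Pi_1,\Psi\Pi_2\Psi\rangle$ for independent random signed bijections $\Pi_1,\Pi_2$. Given $\Pi_2$, Lemma 2(b) bounds its $L^k$ norm by a constant times
$$\sqrt{k/p}\,\|M\|_F+\mathfrak m_k(M),\qquad M=\Psi\Pi_2\Psi .$$
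Lemma 3 completes the proof. □

**Mixtures of normal samples.** Let $L_\Psi$ be the density of $N(0,I_p+\Psi)^{\otimes n}$ with respect to $P_0$. If $\Psi$ and $\Psi'$ have operator norm less than one, a Gaussian integral gives
$$
E_{P_0}L_\Psi L_{\Psi'}=\det(I_p-\Psi\Psi')^{-n/2}.\tag{11}
$$

**Lemma 5.** *Let $\Psi,\Psi'$ be independent draws from a finitely supported prior $\mu$ on symmetric matrices with $I_p+\Psi$ positive definite. Let $P_\mu$ be the mixture law of the sample, and put $\omega=\langle\Psi,\Psi'\rangle$. Every polynomial $f$ of degree at most $2D$ satisfies*
$$(E_{P_\mu}f-E_{P_0}f)^2\le\operatorname{Var}_{P_0}(f)\sum_{k=1}^D\binom{n/2+k-1}{k}E\omega^k .$$
*If $\|\Psi\|_F^2\le1/2$ almost surely, then $1+\chi^2(P_\mu\|P_0)\le Ee^{n|\omega|}$.*

*Proof.* Let $h_k(\Psi)$ be the vector of expectations, under $N(0,I_p+\Psi)^{\otimes n}$, of the orthonormal Hermite polynomials of total degree $2k$. Those of odd degree have expectation zero. The generating function of these expectations is $\exp(\frac12\sum_it_i^\top\Psi t_i)$, so $h_k$ is a homogeneous polynomial of degree $k$ in $\Psi$.

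By (11) and homogeneity, $\langle h_k(\Psi),h_k(\Psi')\rangle$ is the coefficient of $z^k$ in
$$\det(I_p-z\Psi\Psi')^{-n/2}=\exp\Big\{\frac n2\sum_{r\ge1}\frac{z^r}r\operatorname{tr}(\Psi\Psi')^r\Big\}.$$
This coefficient is a linear combination of products $\prod_i\operatorname{tr}(\Psi\Psi')^{r_i}$ with $\sum r_i=k$. The weights are nonnegative. Setting every trace equal to one shows that they sum to $\binom{n/2+k-1}k$.

Each product equals $\langle\Psi^{\otimes k},\sigma\Psi'^{\otimes k}\rangle$, where $\sigma$ permutes the $2k$ tensor indices. Its expectation is therefore at most $\|E\Psi^{\otimes k}\|^2=E\omega^k$. Hence
$$\|Eh_k(\Psi)\|^2\le\binom{n/2+k-1}kE\omega^k .$$
The first claim follows by the Cauchy–Schwarz inequality. If $|\omega|\le1/2$, summing over all $k\ge0$ gives $1+\chi^2\le E(1-\omega)^{-n/2}\le Ee^{n|\omega|}$. □

### 5.2 Proof of Theorem 2.1

The level is $\alpha$ by construction. Under $H_0$ and for $2\le q\le m$, apply (7) conditionally on $\hat\Gamma_1$, and then to each entry of $\hat\Gamma_1$. This gives
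$$\|T_F\|_q\lesssim\sqrt{\frac q{m|F|}}\ \big\|\,\|(\hat\Gamma_1)_F\|\,\big\|_q\lesssim\frac qm .$$
There are at most $2p^2$ sets $F$. So the critical value is at most $C\log p/m$ once $m\ge C\log p$.

Under the alternative, let $\mathcal C_F$ be the covariance matrix of $(YY^\top)_F$. We find an $F\in\mathcal F$ for which $r=\|\Gamma_F\|^2/\sqrt{|F|}$ satisfies
$$
1/r\lesssim1+1/\rho_1(\Psi),\qquad\|\mathcal C_F\|_F\lesssim(1+r)\sqrt{|F|}.\tag{12}
$$

If $\|\Psi\|_F^2>p$, let $F$ be the whole matrix. Lemma 1(a) gives $r\ge1/9$ and
$$\|\mathcal C_F\|_F^2\le E(Y^\top\tilde Y)^4\lesssim(p+\|\Psi\|_F^2)^2\lesssim p^2(1+r)^2 .$$

If $\|\Psi\|_F^2\le p$, choose $F$ with $r=\rho_1(\Gamma)$. Lemma 1(b) gives $r\gtrsim\rho_1(\Psi)$, and hence $\bar\lambda:=\max_j\Lambda_{jj}\lesssim1+\sqrt r$. The same lemma bounds $\mathcal C_F$, in the semidefinite order, by a constant times the matrix with entries
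$$\Lambda_{jj'}\Lambda_{ll'}+\Lambda_{jl'}\Lambda_{lj'},\qquad(j,l),(j',l')\in F .$$
The Frobenius norm of this matrix is at most $2\bar\lambda^2$ for a single position. It is at most $2\bar\lambda\|\Lambda\|_F$ for a row or the diagonal, and at most $2\|\Lambda\|_F^2$ for the whole matrix. Since $\|\Lambda\|_F^2\le2p$, we obtain (12).

Now $ET_F=r$, and
$$
\operatorname{Var}T_F=\frac1{|F|}\left(\frac{2\Gamma_F^\top\mathcal C_F\Gamma_F}m+\frac{\|\mathcal C_F\|_F^2}{m^2}\right)\lesssim\frac{r(1+r)}m+\frac{(1+r)^2}{m^2}.\tag{13}
$$
If $m\ge C(1+1/r)\log p$, the critical value is below $r/2$. Chebyshev's inequality then gives $T_F>r/2$ with probability at least $1-\beta$. □

### 5.3 Proof of Theorem 2.2

Apply Lemma 5 to the law of $\Pi\Psi\Pi^\top$. Then $\omega$ has the law of $\langle\Psi,\Pi\Psi\Pi^\top\rangle$, and $E\omega=0$. For $2\le k\le D$, Lemma 4 gives
$$\binom{n/2+k-1}kE\omega^k\le\Big(\frac{e(n+D)}k\Big)^k(Ck\rho_D\log p)^k=(eCx)^k .$$
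For small $x$, the sum of these terms is $O(x^2)$. □

### 5.4 Proof of Theorem 2.3

Since $\|\Psi\|_{op}\le1$, Lemma 1(b) gives
$$
\|\Gamma\|_{op}\lesssim1,\qquad\operatorname{Var}(Y^\top WY)\lesssim\|W\|_F^2,\qquad r:=\rho_D(\Gamma)\gtrsim\rho_D(\Psi).\tag{14}
$$
So we may assume that $m\ge C(1+1/r)\log p$ with $C$ large. If one of the first two terms of (1) attains $r$, then $r=\rho_1(\Gamma)$, and SRM succeeds by Section 5.2.

Otherwise $r$ is attained by sets of some size $k\le\min(D,p)$. Choose $q\asymp k\log p$ with $(2p)^{2k}e^{-q}\le\alpha$. Each maximum below runs over at most $(2p)^{2k}$ distinct statistics, and these have a common null law.

*Third term.* Let $W=P_A\Gamma P_B$, with $\|W\|_F^2=kr$. Reject if
$$\max_\Pi\langle\Pi W\Pi^\top,\hat\Gamma_1\rangle>kr/2 .$$
By (7), each statistic has null $L^q$ norm $\lesssim\sqrt{qkr/m}+q/m$. This is at most $kr/(2e)$ for large $C$, so the level is $\alpha$. Under the alternative, $\langle W,\hat\Gamma_1\rangle$ has mean $kr$ and variance $\lesssim kr/m$. Chebyshev's inequality gives the power.

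*Fourth term.* Let $G=P_A\Gamma^2P_A$, with $h=\|G\|_F=r\sqrt{pk}$. Reject if
$$\max_\Pi\operatorname{tr}(\Pi G\Pi^\top\hat\Gamma_1\hat\Gamma_2)>h^2/2 .$$
Put $T=\operatorname{tr}(G\hat\Gamma_1\hat\Gamma_2)$, $p'=p+q$ and $y=\sqrt{qp'}/m$. We claim that, under $H_0$,
$$
\|T\|_q\lesssim yh+y^2.\tag{15}
$$
In both cases below we apply (7) to $\hat\Gamma_2$, with $W=\hat\Gamma_1G$.

Suppose $q\le m$, and let $u$ be a unit vector. The component of $\hat\Gamma_1u$ along $u$ is $\|\mathbf Z_1u\|^2/m-1$. The orthogonal component is $\|\mathbf Z_1u\|/m$ times an independent standard normal vector. Hence $\|\hat\Gamma_1u\|$ has $L^q$ norm $\lesssim\sqrt{p'/m}$. Expanding $G$ in its eigenvectors, $\|\hat\Gamma_1G\|_F$ has $L^q$ norm $\lesssim h\sqrt{p'/m}$. This gives (15).

Suppose $q>m$. By (8), Gaussian concentration and $\|G\|_{op}\lesssim1$, the following hold in $L^{2q}$:
$$\|\mathbf Z_1\|_{op}\lesssim\sqrt{p'},\qquad\|\mathbf Z_1G\|_F\lesssim\sqrt m\,h+\sqrt q,\qquad\|\mathbf Z_1G\|_{op}\lesssim\sqrt q .$$
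Therefore, in $L^q$,
$$\|\hat\Gamma_1G\|_F\lesssim h\sqrt{p'/m}+y,\qquad\|\hat\Gamma_1G\|_{op}\lesssim y .$$
Since $\sqrt{q/m}\le q/m\le y$, (15) follows again.

Now $y\lesssim\sqrt{pk}\log p/m$, which is a small multiple of $h$ for large $C$. So the level is $\alpha$.

Under the alternative, $ET=h^2$. By (14) and $\|G\Gamma\|_F^2=\operatorname{tr}G^3\le h^3$,
$$\operatorname{Var}T\lesssim\frac{h^3}m+\frac{ph^2}{m^2}\le h^4\Big(\frac1{mr}+\frac1{(mr)^2}\Big).$$
Chebyshev's inequality completes the proof. □

### 5.5 Proof of Theorem 2.4

Part (ii) follows from Lemmas 4 and 5, because $\|n\omega\|_k\lesssim kx$ for all $k$.

For part (i), we first treat bipartite matrices and then reduce the general case to them. Call a symmetric matrix *bipartite* if it equals $\Theta+\Theta^\top$, where $\Theta$ is supported on $V_1\times V_2$ for some partition of the variables with $|V_1|,|V_2|\ge p/5$.

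**Lemma 6.** *Let $\Xi=\Theta+\Theta^\top$ be bipartite with $\|\Xi\|_{op}\le1/2$, and put $\rho=\rho_p(\Xi)$. Let $\Pi=\Pi_1\oplus\Pi_2$, where $\Pi_1,\Pi_2$ are independent uniform relabelings of $V_1,V_2$. Then for all $k\ge1$,*
$$\|\log\det(I_p-\Xi\Pi\Xi\Pi^\top)\|_k\lesssim k\rho\log p .$$

*Proof.* We may assume $k\ge2$. The determinant equals $\det(I-M\Pi_1^\top)^2$, where
$$M=\Theta\Pi_2\Theta^\top=\Xi\Pi_2\Xi$$
is regarded as a matrix on $V_1$. Note that $\|M\|_{op}\le1/4$. Put $\mathfrak r_k(M)=\max_{|A|\le k}\|P_AM\|_F$.

*Step 1: exposing $\Pi_1$.* Condition on $\Pi_2$, and let $s=|V_1|$. List the rows $a_1,\dots,a_s$ of $M$ in order of decreasing norm. Reveal $b_t=\pi(a_t)$ and its sign $\varepsilon_t$ for one $t$ at a time. Put
$$\Pi_{(t)}=\sum_{u\le t}\varepsilon_ue_{a_u}e_{b_u}^\top,\qquad G_t=(I-M\Pi_{(t)}^\top)^{-1}M,\qquad g_t=(G_{t-1})_{a_tb_t}.$$
The rank-one update formula for determinants gives
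$$\det(I-M\Pi_1^\top)=\prod_t(1-\varepsilon_tg_t).$$
We have
$$G_t=M(I-\Pi_{(t)}^\top M)^{-1}=M+M\Pi_{(t)}^\top(I-M\Pi_{(t)}^\top)^{-1}M .$$
These identities imply
$$|g_t|\le\tfrac13,\qquad\|e_a^\top G_t\|\le\tfrac43\|e_a^\top M\|,\qquad|g_t-M_{a_tb_t}|\le\tfrac43\|e_{a_t}^\top M\|\,\|Me_{b_t}\| .$$
Consequently, the sum of any $k$ or fewer of the $|g_t|$ is at most
$$J=\mathfrak m_k(M)+\tfrac43\,\mathfrak r_k(M)\,\mathfrak r_k(M^\top).$$

Given the past, $b_t$ is uniform on $s-t+1$ columns. The row norms decrease in $t$, so Chebyshev's sum inequality gives
$$\sum_tE(g_t^2\mid\text{past})\le\frac{16}9\sum_t\frac{\|e_{a_t}^\top M\|^2}{s-t+1}\le v:=\frac{C\|M\|_F^2\log p}p .$$
Let $\eta=\sqrt{v/k}$ and $W=\sum_t\min(1,g_t^2/\eta^2)$. The conditional means of the terms of $W$ sum to at most $k$. Since $2^w\le1+w$ on $[0,1]$, it follows that $E2^W\le e^k$, and so $\|W\|_k\lesssim k$.

We now use $|\log(1-\varepsilon_tg_t)+\varepsilon_tg_t|\le g_t^2$ and split the terms at $\eta$.

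- The terms with $|g_t|>\eta$ contribute at most $2(1+W/k)J$.
- The squares of the other terms sum to at most $\eta^2W$.
- The martingale $\sum_t\varepsilon_tg_t1\{|g_t|\le\eta\}$ has increments at most $\eta$ and predictable variance at most $v$. By Freedman's (1975) inequality, its $L^k$ norm is $\lesssim\sqrt{kv}+k\eta=2\sqrt{kv}$.

Hence, conditionally on $\Pi_2$,
$$
\|\log\det(I-M\Pi_1^\top)\|_k\lesssim\sqrt{kv}+v+\mathfrak m_k(M)+\mathfrak r_k(M)\,\mathfrak r_k(M^\top).\tag{16}
$$

*Step 2: averaging over $\Pi_2$.* By Lemma 3, $\sqrt{kv}$ and $\mathfrak m_k(M)$ have $L^k$ norm $\lesssim k\rho\log p$. Also $\|M\|_F^2\le\|\Xi\|_F^2\le p\rho$, so $v\lesssim\rho\log p$. The matrices $M$ and $M^\top$ have the same law. It therefore remains to prove
$$
\|\mathfrak r_k(M)\|_{2k}\lesssim\sqrt{k\rho\log p}.\tag{17}
$$

Fix $A$ with $|A|\le k$, and let $q=2k\lceil\log p\rceil$. For $l\in V_2$, put $u_l=P_A\Theta e_l$ and $z_l=\Theta e_l$. With $\pi$ and $\varepsilon_l$ now describing $\Pi_2$,
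$$P_AM=\sum_l\varepsilon_lu_lz_{\pi(l)}^\top .$$
Let $S=\{l:\|u_l\|^2>\rho\}$. By (5), $|S|<k$ and $\sum_{l\in S}\|u_l\|^2\le k\rho$. So the terms with $l\in S$ sum to a matrix of Frobenius norm at most $\sqrt{k\rho}$.

Given $\pi$, the function $\xi\mapsto\|\sum_{l\notin S}\xi_lu_lz_{\pi(l)}^\top\|_F$ is convex. It is $\sqrt\rho$-Lipschitz because $\|\Theta\|_{op}\le1$. By Talagrand's concentration inequality for convex Lipschitz functions of independent signs, its $L^q$ norm at $\xi=\varepsilon$ is at most a constant times
$$\Big(\sum_{l\notin S}\|u_l\|^2\|z_{\pi(l)}\|^2\Big)^{1/2}+\sqrt{q\rho}.$$
The numbers $\|u_l\|^2\|z_{l'}\|^2/\rho$, for $l\notin S$, lie in $[0,1]$. Their total is at most
$$\|P_A\Theta\|_F^2\,\|\Theta\|_F^2/\rho\le kp\le q|V_2| .$$
Lemma 2(a) now gives $\big\|\,\|P_AM\|_F\big\|_q\lesssim\sqrt{q\rho}$. There are at most $(p+1)^k$ sets $A$, so (17) follows. □

**Lemma 7.** *Every symmetric $\Psi$ can be written as $\Psi_1+\dots+\Psi_L$ with $L\lesssim\log p$, where $\Psi_1$ is the diagonal part of $\Psi$, the other terms are bipartite, and*
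$$\rho_p(\Psi_\ell)\le\rho_p(\Psi),\qquad\sum_\ell\|\Psi_\ell\|_{op}\le129\,\|\Psi\|_{op}.$$

*Proof.* We use the paving theorem of Marcus, Spielman and Srivastava (2015, Theorem 6.1), with $\epsilon=1/2$. It states that, for a symmetric matrix $T$ with zero diagonal, the variables can be partitioned into at most $12^4<2^{15}$ sets $S_i$ with $\|P_{S_i}TP_{S_i}\|_{op}\le\|T\|_{op}/2$.

For a diagonal sign matrix $\Delta$, split a matrix $T$ as
$$T=\tfrac12(T-\Delta T\Delta)+\tfrac12(T+\Delta T\Delta).$$
The first part consists of the entries crossing the cut defined by $\Delta$. We remove it and keep the second part. Neither part has larger operator norm or larger $\rho_p$ than $T$. The removed part depends only on the off-diagonal entries of $T$.

Start from $\Psi$, whose off-diagonal part has operator norm at most $2\|\Psi\|_{op}$. Pave that part, and make 15 successive cuts given by the binary digits of the label $i$. This halves the operator norm of the off-diagonal part that is kept. Perform $\lceil\log_2\log_2p\rceil$ such rounds. Then make $\lceil\log_2p\rceil$ further cuts, given by the binary digits of the variable index. Only the diagonal remains. The operator norms of the removed parts sum to at most $2(30+2)\|\Psi\|_{op}$.

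A removed part crosses a cut $(S,S^c)$ with $|S|\le p/2$, which may be unbalanced. Divide $S^c$ into halves $S_1,S_2$. The removed part is the sum of its pieces crossing $(S_1,S_1^c)$ and $(S_2,S_2^c)$. Each piece is bipartite and arises by the same splitting operation. This at most doubles the total, and the diagonal adds at most $\|\Psi\|_{op}$. □

*Proof of part (i).* Take the decomposition of Lemma 7, and put
$$w_\ell=\frac1{2L}+\frac{\|\Psi_\ell\|_{op}}{2\sum_j\|\Psi_j\|_{op}},\qquad\Xi_\ell=\Psi_\ell/w_\ell .$$
Then $\sum_\ell w_\ell=1$, $\|\Xi_\ell\|_{op}\le258/600<1/2$, and $\rho_p(\Xi_\ell)\le\tilde\rho:=4L^2\rho_p(\Psi)$.

Given $\Pi$, draw $L$ independent samples of size $n$, the $\ell$th from $N(0,I_p+\Pi\Xi_\ell\Pi^\top)$. Their linear combination with coefficients $\sqrt{w_\ell}$ is a sample from $N(0,\Pi\Lambda\Pi^\top)$. The same combination of null samples is a null sample. By data processing, (11) and Hölder's inequality,
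$$
1+\chi^2(\bar P_\Lambda\|P_0)\le\prod_\ell\Big(E\det(I_p-\Xi_\ell\Pi\Xi_\ell\Pi^\top)^{-nL/2}\Big)^{1/L}.\tag{18}
$$

By (11), each expectation in (18) is the squared $L^2$ norm of a likelihood ratio for $nL$ observations, averaged over all relabelings. That average is a convex combination of averages over the cosets of any subgroup. These coset averages all have the same norm. So the expectation can only increase if $\Pi$ is drawn from a subgroup instead.

For bipartite $\Xi_\ell$, use the subgroup in Lemma 6. The log-determinant then has $L^k$ norm $\lesssim k\tilde\rho\log p$.

For the diagonal matrix $\Xi_1=\operatorname{diag}(\xi_j)$, the log-determinant is $\sum_jd_{j\pi(j)}$ with $d_{jl}=\log(1-\xi_j\xi_l)$. Here $\max|d_{jl}|\lesssim\tilde\rho$ and $\|d\|_F\lesssim\sqrt p\,\tilde\rho$. Since $\sum_j\xi_j=0$, we also have $|p^{-1}\sum_{j,l}d_{jl}|\lesssim\tilde\rho^2$. For small $x$ we have $\tilde\rho\le1$, so (10) bounds the $L^k$ norm by $Ck\tilde\rho$.

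Finally, $nL\tilde\rho\log p\lesssim x$. Each expectation in (18) is therefore at most $1+Cx$, and so is the right-hand side. □

### 5.6 Proof of Theorem 2.5

*(i) Level.* Let $T_{AB}$ be the left-hand side of (3). Put $S=A\cup B$ and $q=q_k\ge|S|$. Under $H_0$, (8) gives, in $L^q$,
$$\|(\hat\Gamma_1)_{SS}\|_{op}\lesssim\sqrt{q/m}+q/m,\qquad\|(\hat\Gamma_1)_{SS}\|_F\lesssim q/\sqrt m .$$
For the second bound, use that the rank is at most $|S|$ when $q\le m$. When $q>m$, use that $\mathbf Z_1^\top\mathbf Z_1$ has rank at most $m$.

By (7), $\|T_{AB}\|_q\lesssim q^{3/2}/m+q^2/m^2$. For large $C_0$, the null probability that (3) holds for some $A,B$ is at most $\sum_kp^{2k}e^{-q_k}\le\alpha/2$.

*Power.* Let $r=\rho_D(\Gamma)$, so that (14) holds. Suppose that the third term of (1) attains $r$ at sets of size $k\le K$. Then $r\le\|\Gamma\|_{op}^2\lesssim1$, and
$$ET_{AB}=kr,\qquad\operatorname{Var}T_{AB}\lesssim kr/m+k^2/m^2 .$$
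If $m\ge C\sqrt k\log^{3/2}p/r$, the threshold in (3) is below $kr/2$, and Chebyshev's inequality applies.

In every other case, (6) gives $r\lesssim\sqrt K\,\rho_1(\Gamma)$. Then SRM rejects with the required probability, by Section 5.2.

*(ii)* Let $x\le600^{-2}$ be a small positive constant, and put $w^2=x/(n\sqrt K)$. Choose a uniform set of $K$ variables. Let $\Psi$ have independent entries $\pm w$ above the diagonal on this set, extended symmetrically, and zeros elsewhere. Since $n\ge K^{3/2}$, every such matrix satisfies
$$\|\Psi\|_F\le wK\le1/600,\qquad n\rho_D\ge nw^2(K-1)\ge x\sqrt K/2 .$$

Take two independent draws, and let $H$ be the size of the intersection of their sets. Given $H$, the overlap $\omega$ is $2w^2$ times a sum of $\binom H2$ independent signs. Hence
$$Ee^{n|\omega|/x}\le2Ee^{H^2/K}.$$

On the event $H\le e^3K^2/p$, we have $H^2/K\le e^6K^3/p^2\le e^6$. For $j>e^3K^2/p$, we have
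$$P(H\ge j)\le\big(eK^2/(pj)\big)^j\le e^{-2j},$$
while $H^2/K\le H$. So $Ee^{H^2/K}$ is bounded by an absolute constant.

Lemma 5 and convexity now give
$$\chi^2(P_\mu\|P_0)\le Ee^{n|\omega|}-1\le x\,Ee^{n|\omega|/x}\lesssim x .$$
For small $x$, the average power of any level-$\alpha$ test under this prior is less than $1-\beta$. Some matrix in the support of the prior is therefore as claimed. □
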